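# CONE RATIO DATA ENVELOPMENT ANALYSIS AND THE LIMITS OF CONTINUOUS PROJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Charnes, Cooper, Wei and Huang project a decision making unit (DMU) onto a nondominated target, for general closed convex cones $V$ and $U$ of input and output multipliers. We determine when the target can be made to depend continuously on the DMU. The reference DMUs are held fixed, the third cone $K$ of the model is polyhedral, and free production is excluded.

If neither $V$ nor $U$ is polyhedral, there are two reference DMUs for which every rule of choosing targets is discontinuous. A continuous rule exists for all reference data and all such $K$ if and only if one of $V,U$ is polyhedral and the polar of the other has no "blocked chord". With $m$ inputs and $s$ outputs, all pairs of cones qualify exactly when $\max(m,s)\le 3$ and $\min(m,s)\le 2$. For DMUs in a fixed compact set with score at most $1-\delta$, a Lipschitz constant of order $1/\delta$ is always attainable, and for some cones and data this order is best possible.

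The existence proof rests on a selection theorem for convex sets. It also shows that a finite dimensional subspace of a real normed space has a continuous metric selection whenever each of its one dimensional subspaces does.

**KEY WORDS:** Data Envelopment Analysis, Cone-Ratio Models, Nondominated Targets, Continuous Selections, Metric Projections

## 1. Introduction

We consider the cone ratio model of Charnes, Cooper, Wei and Huang [1] and its program for projecting a DMU $z=(x,y)$:

$$
(PJ)\quad\begin{cases}\max\ \ \tau^Ts^-+\hat\tau^Ts^+\\ \text{s.t.}\ \ \bar X\lambda+s^-=x,\quad \bar Y\lambda-s^+=y,\\ \qquad \lambda\in-K^*,\quad s^-\in-V^*,\quad s^+\in-U^*,\end{cases}
$$

where

- $V\subset E^m_+$ and $U\subset E^s_+$ are closed convex cones with nonempty interiors, $\tau\in\operatorname{Int}V$ and $\hat\tau\in\operatorname{Int}U$;
- $K\subset E^n_+$ is a closed convex cone, and a star denotes the polar cone, as in $K^*=\{k:\hat k^Tk\le0\ \ \forall \hat k\in K\}$;
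- the columns $x_j\in\operatorname{Int}(-V^*)$ of $\bar X$ and $y_j\in\operatorname{Int}(-U^*)$ of $\bar Y$ are the inputs and outputs of $n$ reference DMUs.

Put

$$C_1=-V^*,\quad C_2=-U^*,\quad C=C_1\times(-C_2),\quad P=\{(\bar X\lambda,\bar Y\lambda):\lambda\in-K^*\}.$$

The cones $C_1,C_2,C$ are closed, convex and pointed, and have nonempty interiors. The production possibility set is $T=P+C$. The DMUs to be evaluated range over $T_0=T\cap(\operatorname{Int}C_1\times\operatorname{Int}C_2)$.

**Assumption (S):** $K$ is polyhedral and $P\cap(-C)=\{0\}$.

We assume (S) throughout. It is automatic in the usual case $K=E^n_+$. Its second part excludes free production, and without that part every point of $T$ is dominated.

**Definition 1:** A point $p\in T$ is "nondominated" if $T\cap(p-C)=\{p\}$. It is a "target" for $z$ if in addition $z-p\in C$. A "projection rule" assigns a target $f(z)$ to every $z\in T_0$.

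When $K=E^n_+$, adjoining the evaluated DMU to the reference set, as is done in [1], changes neither $T$ nor the targets.

Three elementary facts will be used.

(I) For $z\in T$ the set $\Phi(z)=P\cap(z-C)$ is nonempty, compact and convex. There is a constant $\kappa_0$ with $|p|\le\kappa_0|z|$ for all $p\in\Phi(z)$, because by (S) the unit vectors of $P$ stay a positive distance from $-C$. Every target for $z$ lies in $\Phi(z)$.

(II) If $c$ is a boundary point of $C_i$, $a\in\operatorname{Int}C_i$, and $\gamma c+ta\in C_i$ for some real $\gamma$, then $t\ge0$. Indeed, a supporting functional at $c$ vanishes at $c$ and is positive at $a$.

(III) Every pointed closed convex cone in $E^m$ with nonempty interior is linearly isomorphic to $-V^*$ for some $V$ as above. To see this, map a basis lying in the cone to the unit vectors, and let $-V$ be the polar of the image.

Program (PJ) minimizes $\omega^Tp$ over $\Phi(z)$, where $\omega=(\tau,-\hat\tau)$ is positive on $C\setminus\{0\}$. Its solutions are therefore targets, which is Theorem 5 of [1]. We ask how far that theorem can be strengthened: can nearby DMUs be given nearby targets, by (PJ) or by any other method? The answer involves the following notion.

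**Definition 2:** Let $G$ be a closed convex set. A point $c\in G$ is "blocked in the direction $e$" if $c+te\notin G$ for all $t>0$. A segment $[a,b]\subset G$, $a\ne b$, is a "blocked chord" if $a$ is a limit of points blocked in the direction $b-a$, and $b$ is a limit of points blocked in the direction $a-b$.

We construct data for which every rule is discontinuous (section 2). We then prove that these constructions account for every pair of cones for which continuity can fail (section 3). We also find the worst case order of the Lipschitz constant on inefficient DMUs (section 4). The selection theorem behind section 3 is in the Appendix.

Discontinuities of efficiency measures under perturbations of data or technology were studied by Russell [4] and by Scheel and Scholtes [5]. It is also classical that the nondominated set of a general convex set need not be closed [6]. Here the technology is fixed and the nondominated set is a union of faces of the polyhedral cone $P$, so the obstruction comes from the multiplier cones.

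The closest mathematical work concerns continuous splitting of Minkowski sums, by Repovš and Semenov [7] and by Balashov and Repovš [8]. Example 1.1 of [8] forces two different limits along two sequences, for a specially built body in $E^3$, and section 2 uses the same principle. The positive results of [8] on P-sets, and those of Akemann, Shell and Weaver [9], rest on openness of linear maps. In our problem openness means lower semicontinuity of $\Phi$. For $m,s\ge2$ this fails for some data as soon as one cone is nonpolyhedral (see the proof of Theorem 3), so a different argument is needed.

Two special cases show the range of behavior. If $V$ and $U$ are polyhedral, as in the CCR model [2] and in [3], then (PJ) with suitable tie breaking is a Lipschitz rule (Lemma 1).

Now let $V=U=\{v\in E^3:v_1+v_2+v_3\ge\sqrt2\,|v|\}$, the circular cone inscribed in $E^3_+$, and let $K=E^2_+$. For $0<t<1$ and $t'=99t/(99+t)$ we shall obtain the following table.

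| DMU | Inputs | Outputs | Only target |
|---|---|---|---|
| $A$ (reference) | $(1,1,1)$ | $(1,1,1)$ | $A$ |
| $B$ (reference) | $(100,1,1)$ | $(100,1,1)$ | $B$ |
| $z^+$ | $(100,1+t,1-t')$ | $(1,1,1)$ | $A$ |
| $z^-$ | $(100,1,1)$ | $(1,1-t,1+t')$ | $B$ |

The last two DMUs merge as $t\to0$. Yet every rule tells one to divide its first input by 100 and the other to multiply its first output by 100.

## 2. Nonpolyhedral Cones and Jumps of the Projection

In this section there are two reference DMUs $A\ne B$, and $K=E^2_+$. Thus $P$ consists of the points

$$p(\sigma,\beta)=\sigma A+\beta(B-A),\qquad 0\le\beta\le\sigma .$$

**Definition 3:** The data have a "jump" at $z\in T_0$ if there are sequences $z_k^+\to z$ and $z_k^-\to z$ in $T_0$ with $\Phi(z_k^+)=\{A\}$ and $\Phi(z_k^-)=\{B\}$.

At a jump every projection rule is discontinuous, with oscillation at least $|A-B|$.

**Theorem 1.** Suppose neither $V$ nor $U$ is polyhedral. Then there are nonzero $r\in C_1$ and $r'\in C_2$ such that, for all $x_0\in\operatorname{Int}C_1$, $y_0\in\operatorname{Int}C_2$ and $M>0$, the data

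$$A=(x_0,y_0),\qquad B=(x_0+Mr,\ y_0+Mr')$$

have a jump at $z=(x_0+Mr,\ y_0)$.

**Proof:** A pointed closed convex cone is generated by its extreme rays. Since $C_1$ is not polyhedral, it has infinitely many. Hence there are extreme vectors $r_k\to r\ne0$, none proportional to $r$. These vectors and $r$ lie on the boundary of $C_1$. Extremality gives

$$r_k-\beta r\in C_1,\quad\beta\ge0\quad\Longrightarrow\quad\beta=0. \tag{1}$$

Choose $r_k'\to r'$ in $C_2$ in the same way, and let

$$z_k^+=(x_0+Mr_k,\ y_0),\qquad z_k^-=(x_0+Mr,\ y_0+Mr'-Mr_k').$$

Both sequences tend to $z$. We have $A\in\Phi(z_k^+)$ and $B\in\Phi(z_k^-)$, so both lie in $T_0$ for large $k$.

Let $p(\sigma,\beta)\in\Phi(z_k^+)$. This means

$$(1-\sigma)x_0+M(r_k-\beta r)\in C_1,\qquad(\sigma-1)y_0+M\beta r'\in C_2. \tag{2}$$

By (II), the second relation gives $\sigma\ge1$. Adding $(\sigma-1)x_0$ to the first, we get $r_k-\beta r\in C_1$, so $\beta=0$ by (1). The first relation and (II) now give $\sigma\le1$. Thus $p(\sigma,\beta)=A$.

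Let $p(\sigma,\beta)\in\Phi(z_k^-)$. This means

$$(1-\sigma)x_0+M(1-\beta)r\in C_1,\qquad(\sigma-1)y_0+M\big(r_k'-(1-\beta)r'\big)\in C_2. \tag{3}$$

By (II), the first relation gives $\sigma\le1$, and hence $\beta\le1$. Adding $(1-\sigma)y_0$ to the second, we get $r_k'-(1-\beta)r'\in C_2$. The analogue of (1) gives $\beta=1$. Therefore $\sigma=1$ and $p(\sigma,\beta)=B$.

Q.E.D.

For the circular cones of section 1 we have $C_1=C_2=\{x:x_1+x_2+x_3\ge|x|\}$, and every nonzero boundary vector is extreme. The vector $(99,t,-t')$ is on the boundary and tends to $(99,0,0)$ as $t\to 0$. Using these vectors in the proof gives the table.

**Theorem 2.** If $C_1$ or $C_2$ has a blocked chord, then there are two reference DMUs for which the data have a jump.

**Proof:** Let $[a,b]$ be the chord, let $e=b-a$, and let $a_k\to a$ be blocked in the direction $e$. Each $a_k$ is a boundary point.

Case (i), the chord lies in $C_1$. Choose $y_0\in\operatorname{Int}C_2$, and choose $x_0$ with $x_0-a,\ x_0-b\in\operatorname{Int}C_1$. Let

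$$A=(x_0-a,\ y_0),\quad B=(x_0-b,\ y_0),\quad z_k^+=(x_0-a+a_k,\ y_0).$$

Then $p(\sigma,\beta)\in\Phi(z_k^+)$ means

$$a_k+\beta e+(1-\sigma)(x_0-a)\in C_1,\qquad(\sigma-1)y_0\in C_2 .$$

We obtain in turn $\sigma\ge1$, then $a_k+\beta e\in C_1$, then $\beta=0$, and finally $\sigma=1$ by (II).

Case (ii), the chord lies in $C_2$. Choose $x_0\in\operatorname{Int}C_1$ and $y_0\in\operatorname{Int}C_2$. Let

$$A=(x_0,\ y_0+a),\quad B=(x_0,\ y_0+b),\quad z_k^+=(x_0,\ y_0+a-a_k).$$

Then $p(\sigma,\beta)\in\Phi(z_k^+)$ means

$$(1-\sigma)x_0\in C_1,\qquad a_k+\beta e+(\sigma-1)(y_0+a)\in C_2 .$$

We obtain in turn $\sigma\le1$, then $a_k+\beta e\in C_2$, then $\beta=0$, and finally $\sigma=1$ by (II).

In both cases $\Phi(z_k^+)=\{A\}$, $z_k^+\to(x_0,y_0)$, and $z_k^+\in T_0$ for large $k$. Interchanging $a$ and $b$ gives the sequence $z_k^-$.

Q.E.D.

For the particular program (PJ), one nonpolyhedral cone is enough.

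**Theorem 3.** Let $m,s\ge2$, fix $\tau$ and $\hat\tau$, and suppose $V$ or $U$ is not polyhedral. Then there are two reference DMUs for which the optimal value of (PJ) is discontinuous on $T_0$. For these data no choice of optimal solutions of (PJ) gives a continuous rule.

**Proof:** Suppose $V$ is not polyhedral. Take $r_k\to r$ as in Theorem 1, with $M=1$. The analysis of (2) used nothing about $r'$ except that it is a boundary point of $C_2$. Since $s\ge2$, we can choose such a point with $\hat\tau^Tr'>\tau^Tr$.

Now $\Phi(z_k^+)=\{A\}$, so the optimal value at $z_k^+$ is $\tau^Tr_k$, which tends to $\tau^Tr$. But $B\in\Phi(z)$, so the value at the limit $z$ is at least $\hat\tau^Tr'$.

If $U$ is not polyhedral, use (3) in the same way, with a boundary point $r$ of $C_1$ such that $\tau^Tr>\hat\tau^Tr'$. The last assertion holds because the optimal value is a linear function of the DMU and its projection.

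Q.E.D.

## 3. Existence of Continuous Projection Rules

We return to arbitrary reference data satisfying (S). We use Hoffman's theorem [12] in this form: for a fixed matrix $W$, the Hausdorff distance between nonempty sets $\{q:Wq\le b\}$ and $\{q:Wq\le b'\}$ is at most a constant times $|b-b'|$. Part (i) of the next lemma is a standard consequence.

**Lemma 1.**

(i) If $V$ and $U$ are polyhedral, some choice of optimal solutions of (PJ) is a Lipschitz projection rule.

(ii) For arbitrary $V$ and $U$, there is a Lipschitz map $g:P\to P$ such that $g(p)$ is a target for $p$.

**Proof:** Let $C_0\subset C$ be a polyhedral cone. For $z\in P+C_0$, let $g(z)$ minimize $(\omega^Tq,q_1,\dots,q_{m+s})$ lexicographically over the polytope $P\cap(z-C_0)$.

This polytope is described by a fixed matrix and a right hand side linear in $z$. By Hoffman's theorem, the minimum of the first objective is Lipschitz in $z$. Appending the constraint that this objective be at most its minimum gives another system with a fixed matrix and a Lipschitz right hand side. After all the objectives have been treated in this way, the solution set is $\{g(z)\}$. So $g$ is Lipschitz, and the choice $C_0=C$ proves (i).

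For (ii), let $L(p)$ be the cone of feasible directions of $P$ at $p$. Since $C$ is pointed, $p\in P$ is dominated if and only if $-c\in L(p)$ for some $c\in C\setminus\{0\}$. Since $P$ is polyhedral, only finitely many different cones $L(p)$ occur. Choose one such $c$ for each cone that admits one, and let $C_0$ be generated by the chosen vectors.

Suppose $g(p)$ were dominated. Then $g(p)-tc\in P\cap(p-C_0)$ for a chosen $c$ and small $t>0$. As $\omega^Tc>0$, this contradicts the definition of $g(p)$.

Q.E.D.

**Theorem 4.** For given $V$ and $U$, the following are equivalent.

(i) A continuous projection rule exists for every $n$, every $K$ and all reference data satisfying (S).

(ii) A continuous projection rule exists whenever $n=2$ and $K=E^2_+$.

(iii) One of $V,U$ is polyhedral, and the polar cone of the other has no blocked chord.

**Proof:** Clearly (i) implies (ii). By Theorems 1 and 2, (ii) implies (iii).

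Assume (iii), and let $G=P\times C$. Up to a linear isomorphism, $G$ is the product of a polyhedron and a cone without blocked chords. So $G$ has no blocked chord (see Appendix, Lemma A2).

The linear map $(p,c)\mapsto p+c$ carries $G$ onto $T$. By (S), its kernel meets the closed cone $G$ only at $0$. Hence $G$ contains no half-line parallel to the kernel. By the selection theorem (see Appendix, Theorem A1), the map has a continuous right inverse from $T$ to $G$.

The first component of this right inverse is a continuous map $q:T\to P$ with $z-q(z)\in C$. With $g$ from Lemma 1(ii), $f=g\circ q$ is a continuous projection rule.

Q.E.D.

**Corollary 1.** Let one of $C_1,C_2$ be polyhedral. Suppose that the other has dimension at most three, or that every segment in its boundary lies on a ray from the origin. Then a continuous projection rule exists for all data satisfying (S).

**Proof:** Call the other cone $Q$, and suppose that $[a,b]$ is a blocked chord of $Q$, with $e=b-a$. No point of $Q$ is blocked in a direction belonging to $Q$, so $\pm e\notin Q$. In particular, the chord does not lie on a ray from the origin.

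The ends $a$ and $b$ are limits of boundary points. If $a+te\in\operatorname{Int}Q$ for some $0<t<1$, then no point of $Q$ near $a$ is blocked in the direction $e$. So the whole chord lies in the boundary. This is impossible under the second hypothesis.

Now let $\dim Q\le3$, and let $\pi$ be the quotient map by the line spanned by $e$. This line meets $Q$ only at $0$, so $\pi(Q)$ is pointed and closed ([14], Theorem 9.1). Having dimension at most two, it is generated by linearly independent vectors. Lifting these to $Q$ gives a linear right inverse of $\pi:Q\to\pi(Q)$, contrary to Lemma A1.

Thus condition (iii) of Theorem 4 holds.

Q.E.D.

In particular, let $m,s\ge3$ and let $V$ be circular. If $U$ is polyhedral, continuous rules always exist, although by Theorem 3 the program (PJ) may fail to supply one. If $U$ is also circular, there may be no continuous rule at all.

**Corollary 2.** The conditions of Theorem 4 hold for all $V\subset E^m_+$ and $U\subset E^s_+$ if and only if $\max(m,s)\le3$ and $\min(m,s)\le2$.

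**Proof:** Closed convex cones of dimension at most two are polyhedral, so sufficiency follows from Corollary 1.

If $\min(m,s)\ge3$, take both cones circular and apply Theorem 1.

If $\max(m,s)\ge4$, consider

$$Q=\{(t_1,t_2,h,u):\ t_1,t_2,h\ge0,\ \ -\sqrt{t_2h}\le u\le\sqrt{t_1h}\,\}.$$

This is a pointed closed convex cone with nonempty interior. Let $a=(1,0,0,0)$ and $b=(0,1,0,0)$. For $\varepsilon>0$, the point $(1,0,\varepsilon^2,\varepsilon)$ is blocked in the direction $b-a$, and $(0,1,\varepsilon^2,-\varepsilon)$ is blocked in the direction $a-b$. So $Q$ has a blocked chord, and so does its product with an orthant of any dimension. Now apply (III) and Theorem 2.

Q.E.D.

## 4. Lipschitz Constants for Inefficient DMUs

The efficiency score of $(x,y)\in T_0$ is the least $\theta$ with $(\theta x,y)\in T$. A jump also affects DMUs with score below one. Indeed, multiply the inputs of $z_k^+$ and $z_k^-$ by $1+\eta$, with $\eta>0$. Since $\Phi$ is locally bounded and has a closed graph, all targets of the resulting DMUs tend to $A$ and to $B$, respectively, as $\eta\to0$. So no rule is uniformly continuous on the DMUs with score below one near a jump.

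We now determine the worst case rate of this deterioration. For a compact set $\Gamma\subset\operatorname{Int}C_1\times\operatorname{Int}C_2$ and $0<\delta<1$, let

$$\Gamma_\delta=\{(x,y)\in\Gamma:\ ((1-\delta)x,\ y)\in T\}.$$

The upper bound follows from Lemma 1 and the usual interior point estimate for maps with convex graph.

**Theorem 5.** For all cones and data satisfying (S), there is a projection rule $f$ with the following property. For each $\Gamma$ there is a constant $\kappa$ such that $f$ is $(\kappa/\delta)$-Lipschitz on $\Gamma_\delta$ for every $\delta\in(0,1)$.

**Proof:** Choose $0<\gamma\le1$ so that the closed ball of radius $\gamma$ about $(x,-y)$ lies in $C$ for all $(x,y)\in\Gamma$. For $z=(x,y)\in\Gamma_\delta$ we have

$$z=\Big(1+\frac\delta2\Big)\big((1-\delta)x,\ y\big)+\frac{\delta^2}2(x,0)+\frac\delta2(x,-y).$$

The first two terms lie in $T$. Hence $T$ contains the closed ball of radius $\rho=\gamma\delta/2$ about $z$.

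Let $z\ne z'$ be points of $\Gamma_\delta$, and put

$$z''=z'+\rho\,\frac{z'-z}{|z'-z|}\in T,\qquad t=\frac{|z'-z|}{\rho+|z'-z|}.$$

Then $z'=(1-t)z+tz''$. For $q\in\Phi(z)$ and $q''\in\Phi(z'')$, the point $(1-t)q+tq''$ lies in $\Phi(z')$. By (I), its distance from $q$ is at most $\kappa_1|z'-z|/\rho$, where $\kappa_1$ does not depend on $\delta$, $z$ or $z'$. By symmetry, $\Phi$ is $(\kappa_1/\rho)$-Lipschitz on $\Gamma_\delta$ in the Hausdorff metric.

The Steiner point $\operatorname{St}$ of a compact convex set belongs to that set and is Lipschitz in the Hausdorff metric (see [8], section 2). So $f(z)=g(\operatorname{St}\Phi(z))$, with $g$ from Lemma 1(ii), is the required rule.

Q.E.D.

**Theorem 6.** For $m=5$, $s=1$ and $K=E^2_+$, there are cones $V,U$, two reference DMUs, a set $\Gamma$ and a constant $\kappa'>0$ with the following property. Every projection rule has Lipschitz constant at least $\kappa'/\delta$ on $\Gamma_\delta$, for every $0<\delta\le1/900$.

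**Proof:** A linear change of input coordinates affects only $\kappa'$. By (III), we may therefore take

$$C_1=\{(t_1,t_2,h_1,h_2,u):\ t_i,h_i\ge0,\ \ u^2\le t_ih_i,\ \ i=1,2\},\qquad C_2=E^1_+ .$$

All DMUs below have output 1. The inputs of the reference DMUs $A$ and $B$ are

$$x_A=(1,2,1,1,0),\qquad x_B=(2,1,1,1,0).$$

Let $\Gamma$ consist of the DMUs with inputs $(2,2,h_1,h_2,u)$, where $1\le h_1,h_2\le2$ and $0\le u\le1/3$. Put $\varepsilon=10\sqrt\delta\le1/3$, and let $z^\pm\in\Gamma$ have the inputs

$$x^+=(2,\ 2,\ 1+\tfrac32\varepsilon^2,\ 1+6\varepsilon^2,\ \varepsilon),\qquad x^-=(2,\ 2,\ 1+6\varepsilon^2,\ 1+\tfrac32\varepsilon^2,\ \varepsilon).$$

First we show that $z^\pm\in\Gamma_\delta$. The first four coordinates of $(1-\delta)x^+-\frac34x_A-\frac14x_B$ are at least

$$0.74,\qquad0.24,\qquad1.48\,\varepsilon^2,\qquad5.98\,\varepsilon^2,$$

and the fifth is $(1-\delta)\varepsilon$. So this vector lies in $C_1$, and $z^+\in\Gamma_\delta$. The argument for $z^-$ is symmetric.

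Next let $p(\sigma,\beta)\in\Phi(z^+)$, in the notation of section 2. The output constraint gives $\sigma\ge1$. Adding $(\sigma-1)x_A$ to the input slack, we get

$$(1-\beta,\ \beta,\ \tfrac32\varepsilon^2,\ 6\varepsilon^2,\ \varepsilon)\in C_1,$$

so $\beta\le1/3$. For $z^-$ the third and fourth coordinates are interchanged, and we get $\beta\ge2/3$.

Since $A$ and $B$ are linearly independent, $\beta$ is a fixed linear function of $p(\sigma,\beta)$. Hence any targets for $z^+$ and $z^-$ are at least a fixed positive distance apart. On the other hand, $|z^+-z^-|<7\varepsilon^2=700\,\delta$.

Q.E.D.

## Appendix

Let $X$ be a real normed space, $N$ a finite dimensional subspace, and $G\subset X$ a nonempty closed convex set. Let $\pi$ be a continuous linear projection with kernel $N$, which we may identify with the quotient map. A "section of $G$ along $N$" is a continuous map $\psi:\pi(G)\to G$ with $\pi\psi(z)=z$. The sets $G\cap(z+N)$, $z\in\pi(G)$, are the "fibers".

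A set-valued map $H$ on a metric space is lower semicontinuous if $z_k\to z$ and $a\in H(z)$ imply $\operatorname{dist}(a,H(z_k))\to0$. Michael's theorem [13] says that such a map has a continuous selection if its values are nonempty closed convex subsets of a Banach space.

**Lemma A1.** If $[a,b]$ is a blocked chord of $G$, then $G$ has no section along the line spanned by $b-a$.

**Proof:** Let $\psi$ be such a section, and let $\ell$ be a continuous linear functional with $\ell(b)>\ell(a)$. If $a_k\to a$ are blocked in the direction $b-a$, then $\ell(\psi(\pi a_k))\le\ell(a_k)$. Hence $\ell(\psi(\pi a))\le\ell(a)$. In the same way, $\ell(\psi(\pi b))\ge\ell(b)$. But $\pi a=\pi b$, a contradiction.

Q.E.D.

**Lemma A2.** If $G$ has no blocked chord and $Q$ is a polyhedron, then $G\times Q$ has no blocked chord.

**Proof:** Suppose $[(a,p),(b,q)]$ is blocked. For $p'\in Q$ near $p$, every constraint active at $p'$ is active at $p$. So $p'+t(q-p)\in Q$ for small $t>0$.

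Therefore, if a point $(a',p')$ near $(a,p)$ is blocked in the direction $(b-a,q-p)$, then $a'$ is blocked in $G$ in the direction $b-a$. In particular $a\ne b$. The same holds at the other end, so $[a,b]$ is a blocked chord of $G$, a contradiction.

Q.E.D.

From now on, suppose that $G$ contains no half-line parallel to $N$.

**Lemma A3.** If $a_k\in G$ and $\pi a_k$ converges, then $(a_k)$ has a subsequence converging in $G$. In particular, the fibers are compact.

**Proof:** It suffices to show that $n_k=a_k-\pi a_k\in N$ is bounded. Otherwise, along a subsequence, $\|n_k\|\to\infty$ and $n_k/\|n_k\|\to e\in N\setminus\{0\}$. For each $t\ge0$, the points $a_1+t(a_k-a_1)/\|n_k\|$ eventually lie in $G$, and they tend to $a_1+te$. So $G$ contains a half-line parallel to $N$.

Q.E.D.

For $c\in G$ define

$$F(c)=\{e\in N:\ c'+e\in G\ \text{ for all }c'\in G\text{ in some neighborhood of }c\},$$

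$$R(c)=c+\overline{F(c)} .$$

The set $F(c)$ is convex and contains $0$. So $R(c)$ is a compact convex subset of the fiber through $c$, and it contains $c$.

Displacements of this kind occur in [9], where each point is required to be able to move in this way toward every other point. We shall need only that any two points of a fiber can reach a common point. Passing to a lower semicontinuous submapping, as we do below, is a standard device in selection theory (see [10]).

**Lemma A4.**

(i) $R$ is lower semicontinuous on $G$.

(ii) If $a\in R(c)$, then $R(a)\subset R(c)$.

**Proof:** If $e\in F(c)$, then $e\in F(c')$ for all $c'\in G$ near $c$. So $c\mapsto c+F(c)$ is lower semicontinuous, and taking closures gives (i).

If $e\in F(c)$ and $e'\in F(c+e)$, then $e+e'\in F(c)$ by the definition. Hence $R(c+e)\subset R(c)$. Any $a\in R(c)$ is a limit of points $c+e_k$ with $e_k\in F(c)$. By (i), each point of $R(a)$ is a limit of points of $R(c+e_k)\subset R(c)$. Since $R(c)$ is closed, (ii) follows.

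Q.E.D.

**Lemma A5.** Suppose $G$ has no blocked chord parallel to $N$. If $a$ and $b$ lie in the same fiber, then $R(a)\cap R(b)\ne\emptyset$.

**Proof:** We may assume $e=b-a\ne0$. Put

$$t_1=\sup\{t\in[0,1]:te\in F(a)\},\qquad t_2=\inf\{t\in[0,1]:(t-1)e\in F(b)\}.$$

Then $a+te\in R(a)$ for $0\le t\le t_1$, and $a+te\in R(b)$ for $t_2\le t\le1$. So it suffices to show $t_1\ge t_2$.

Suppose instead that $t_1<t'<t''<t_2$. Since $t'e\notin F(a)$, there are $a_k\to a$ in $G$ with $a_k+t'e\notin G$. Let

$$\alpha_k=\max\{\alpha\ge0:\ a_k+\alpha e\in G\}<t'.$$

The point $a_k+\alpha_ke$ is blocked in the direction $e$. Along a subsequence it tends to $a+\alpha'e$, with $0\le\alpha'\le t'$.

In the same way, $(t''-1)e\notin F(b)$ yields points blocked in the direction $-e$ which tend to $a+\alpha''e$, with $t''\le\alpha''\le1$. Since $\alpha'<\alpha''$, the segment $[a+\alpha'e,\ a+\alpha''e]$ is a blocked chord parallel to $N$, a contradiction.

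Q.E.D.

**Theorem A1.** (Selection Theorem) If $G$ contains no half-line and no blocked chord parallel to $N$, then $G$ has a section along $N$.

**Proof:** For $z\in\pi(G)$ let

$$H(z)=\bigcap\{R(c):\ c\in G,\ \pi c=z\}.$$

This is a compact convex subset of the fiber over $z$.

First we show that $H(z)\ne\emptyset$. Let $c_1,\dots,c_{k+1}$ lie in the fiber, and suppose $a\in R(c_1)\cap\dots\cap R(c_k)$. By Lemma A5 there is a point in $R(a)\cap R(c_{k+1})$. By Lemma A4(ii), it lies in all $k+1$ sets. By induction every finite intersection is nonempty, and compactness gives $H(z)\ne\emptyset$. Lemma A4(ii) also gives

$$a\in H(z)\quad\Longrightarrow\quad R(a)\subset H(z). \tag{4}$$

Next we show that $H$ is lower semicontinuous. Otherwise there are $z_k\to z$ in $\pi(G)$, $a\in H(z)$ and $\eta>0$ with $\operatorname{dist}(a,H(z_k))\ge\eta$ for all $k$. Choose $a_k\in H(z_k)$. By Lemma A3 we may assume $a_k\to c\in G$, and then $\pi c=z$.

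The definition of $H(z)$ gives $a\in R(c)$. Hence $\operatorname{dist}(a,R(a_k))\to0$ by Lemma A4(i). But $R(a_k)\subset H(z_k)$ by (4), a contradiction.

Michael's theorem, applied to $z\mapsto H(z)-z\subset N$, now gives a continuous $\psi$ with $\psi(z)\in H(z)$.

Q.E.D.

By Lemma A1 and Theorem A1, if $G$ has a section along every one dimensional subspace of $N$, then it has a section along $N$. This has a consequence for best approximation. A "metric selection" for $N$ assigns to each $x\in X$ a nearest point of $N$. Brown, Deutsch, Indumathi and Kenderov [11] characterized the spaces in which every one dimensional subspace has a continuous metric selection. The next result shows that in these spaces every finite dimensional subspace has one.

**Theorem A2.** Let $N$ be a finite dimensional subspace of a real normed space $X$. If every one dimensional subspace of $N$ has a continuous metric selection, then so does $N$.

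**Proof:** Let $G$ be the closed unit ball. Let $L\subset N$ be a one dimensional subspace, with continuous metric selection $\varphi$. The point $z-\varphi(z)$ has least norm on $z+L$, so it lies in $G$ whenever $z+L$ meets $G$. Restricting $z\mapsto z-\varphi(z)$ to the projection of $G$ on a closed complement of $L$, we obtain a section along $L$. By Lemma A1 and Theorem A1, $G$ has a section $\psi$ along $N$.

Put $d(x)=\operatorname{dist}(x,N)$. Since nearest points exist, $\pi x/d(x)\in\pi(G)$ for $x\notin N$. Define

$$\varphi_N(x)=x-d(x)\,\psi\big(\pi x/d(x)\big)\quad(x\notin N),\qquad\varphi_N(x)=x\quad(x\in N).$$

Then $\varphi_N(x)\in N$ and $\|x-\varphi_N(x)\|\le d(x)$, so $\varphi_N$ is a metric selection. The formula shows that it is continuous off $N$, and the inequality shows that it is continuous at the points of $N$.

Q.E.D.
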